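# Matching by Chance: The Query Complexity of Mismatched Zeroth-Order Optimization on Fixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning estimates gradients from differences of loss values. Chen et al. showed that computing the two losses on independently drawn data amplifies the noise by $1/\mu^2$, where $\mu$ is the perturbation scale. They measured the same amplification in on-policy reinforcement learning and on a fixed dataset. We ask how much of this cost is unavoidable when the dataset is fixed. Suppose that each query returns the index and the loss of one fresh random example out of $M$. We prove that finding an $\epsilon$-stationary point of a smooth nonconvex average in $d$ dimensions takes

$$\widetilde\Theta\!\left(\frac{L\Delta}{\epsilon^2}\Big[\,dm+\min\big\{m\sqrt{Md},\ (Md)^{2/3},\ M^{3/4}d^{1/4}\big\}\Big]\right),\qquad m=\min\Big\{\frac\sigma\epsilon,\sqrt M\Big\},$$

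queries, for small $\epsilon$ and at least polylogarithmic $d$. Here $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. The term $dm$ is the complexity with matched data. The other three terms are the costs of waiting for examples to recur two, three or four times. In particular, mismatch costs only a constant factor when $M\le d$, and at high accuracy this remains true up to $M=d^3$. Both thresholds are sharp up to logarithms.

## 1 Introduction

ZO optimization makes it possible to fine-tune a large language model with forward passes alone [2]. Its basic step compares the loss at two nearby parameter vectors [3], and the quality of the comparison depends on which data the two evaluations see.

Chen et al. [1] call the evaluations *matched* when they share a minibatch and *mismatched* when their data are drawn independently. To isolate the effect of matching, they introduce a control called *mismatched BOLT*: a fixed weighted supervised objective, evaluated on a fresh random minibatch at every query. Its finite-difference noise is almost identical to that of on-policy reinforcement learning [1, Table 1]. Their convergence theorem gives order $d^2\epsilon^{-6}$ queries under such noise, whereas variance reduction with matched data needs only order $d\min\{\epsilon^{-3},\sqrt M\epsilon^{-2}\}$ [4]. The first bound concerns one estimator, which leaves a basic question open: *on a fixed dataset, what does mismatch cost the best possible algorithm?*

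Our starting point is that a fixed dataset repeats itself. Two draws of one example give a matched difference by chance. Variance reduction asks for more, namely the same example differentiated in the same direction at two iterates. This appears to require knowing the example before choosing the query. We show that it does not, and that the remaining cost is governed by how often examples recur.

Our contributions are as follows.

1. **Variance reduction without control of the data.** A sequence of shrinking perturbations lets every example receive its own directions, although its index is drawn after the query is fixed (Lemma 1). This yields estimators from double, triple and quadruple recurrences (Propositions 1 and 2), and an upper bound with no logarithmic factors (Theorem 1).

2. **A lower bound for all algorithms.** No randomized algorithm can improve on this bound by more than a factor of order $\log^{3/2}(ML\Delta/\epsilon^2)$, even with exact arithmetic (Theorem 2). Thus recurrences of order five or more give no further polynomial gain.

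3. **The cost of mismatch.** We determine the ratio of the mismatched to the matched complexity up to the same factor (Theorem 3). The formula is nonincreasing as $\epsilon$ decreases, contrary to what the $1/\mu^2$ law suggests.

Related work is discussed in Appendix A.

## 2 Preliminaries

This section fixes the problem class and the two oracles. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 The Fixed-Data Objective

Let $F=\frac1M\sum_{i=1}^M\ell_i$ on $\mathbb R^d$. The BOLT objective of [1] is the case $\ell_i(\theta)=-w_i\log\pi_\theta(y_i\mid x_i)$. We use Assumptions 3–5 of [1] with minibatch size one.

**Assumption 1 (Problem class).** Each $\nabla\ell_i$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and $\frac1M\sum_i\|\nabla\ell_i(\theta)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.

The algorithm knows $L,\Delta,\sigma$ and $M$. We take $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and write

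$$K=\frac{L\Delta}{\epsilon^2},\qquad m=\min\Big\{\frac\sigma\epsilon,\sqrt M\Big\},\qquad \mathcal L=\log(MK),$$

$$Q=\min\{(Md)^{2/3},\,M^{3/4}d^{1/4}\},\qquad W=\min\{m\sqrt{Md},\,Q\}.$$

### 2.2 Matched and Mismatched Oracles

In a **matched** query, the algorithm chooses $\theta$ and $i$ and receives $\ell_i(\theta)$.

In a **mismatched** query, it chooses only $\theta$. The oracle then draws $i$ uniformly, independently of the past, and returns $(i,\ell_i(\theta))$.

Queries and answers are exact real numbers. Let $N_{\rm mat}$ and $N_{\rm mis}$ be the smallest query budgets with which a randomized algorithm, on every instance satisfying Assumption 1, outputs $\hat\theta$ with $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $2/3$. Clearly $N_{\rm mat}\le N_{\rm mis}$.

SPIDER uses $O(mK+m^2)$ component gradients [4, Theorems 1 and 2]. Replacing each gradient by coordinate finite differences, as in [4, Section 4], gives

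$$N_{\rm mat}\le C\,dm\,(K+m).\tag{1}$$

## 3 The Query Complexity of Mismatched Evaluations

We first build estimators from recurrences (Section 3.1) and combine them into an algorithm (Section 3.2). We then state the lower bound (Section 3.3) and compare the two oracles (Section 3.4).

### 3.1 Gradient Estimation from Recurring Examples

The following lemma (proof in App. B.1) gives the algorithm control of the direction in which each example is differentiated.

**Lemma 1 (Steering).** *Fix $\theta$, a tolerance $\eta>0$, and for each example $i$ a list of unit vectors $u_{i,1},u_{i,2},\dots$. Mismatched queries can be chosen so that the following holds for every sequence of indices and every $r\ge0$. Once $i$ has been drawn $r+1$ times, the algorithm knows $\ell_i(\theta)$ and $\langle\nabla\ell_i(\theta),u_{i,l}\rangle$ for all $l\le r$, each to within $\eta$.*

**Remark.** After seeing example $i$, the algorithm moves in the direction it wants for $i$. All later moves are much smaller, so when $i$ returns, the displacement still points in that direction. This takes a number of digits proportional to the number of queries made near $\theta$. If the data loader announces the index before the query, ordinary forward differences at one scale give the same conclusion.

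Two draws of an example suffice to estimate a gradient, and three or four suffice to estimate a change in the gradient (proofs in App. B.2).

**Proposition 1 (Pairs).** *Given $\theta$, a vector $h$ and $n\ge1$, one can estimate $\nabla F(\theta)$ from $n$ expected mismatched queries with mean squared error at most*

$$C\big(\sigma^2+\|\nabla F(\theta)-h\|^2\big)\Big(\frac dn+\frac{Md}{n^2}\Big).$$

**Proposition 2 (Triples and quadruples).** *Given $\varrho>0$, points with $\|\theta'-\theta\|\le\varrho$, and $n\ge Q$, one can estimate $\nabla F(\theta')-\nabla F(\theta)$ from at most $4n$ expected mismatched queries with mean squared error at most*

$$CL^2\varrho^2\Big(\frac dn+\frac{Q^3}{n^3}\Big).$$

**Remark.** Neither bound involves a perturbation scale or the variance of the loss values. The price of mismatch appears only in the second terms, which decay faster than $1/n$.

### 3.2 Convergence to Approximate Stationarity

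Because the second terms decay quickly, large batches are more efficient than small ones. We therefore estimate gradient changes over dyadic time intervals and give longer intervals larger batches.

Set $\gamma=\epsilon/21$ and $T=\lceil L\Delta/\gamma^2\rceil$. Let $R=1$ if $m\sqrt{Md}\le Q$, and otherwise let $R$ be the largest power of two not exceeding $m$. Write $R=2^J$, and for a large constant $C_1$ put

$$n_j=C_1\big(d\,4^j2^{(J-j)/2}+Q\,2^{3j/4}\big),\qquad 0\le j<J.$$

**Algorithm 1 (Descent with recurrences).** Start from $\theta_0=0$. For $t=0,\dots,T-1$:

1. If $R$ divides $t$, compute an *anchor* $\hat g_t$, an estimate of $\nabla F(\theta_t)$ with root mean squared error at most $\gamma/2$ (see App. B.3).
2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Estimate $\nabla F(\theta_t)-\nabla F(\theta_{t-2^j})$ by Proposition 2 with $n=n_j$ and $\varrho=2^j\gamma/L$. Add $\hat g_{t-2^j}$ to obtain $\hat g_t$.
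3. Set $\theta_{t+1}=\theta_t-(\gamma/L)\,\hat g_t/\|\hat g_t\|$, using any unit direction if $\hat g_t=0$.

Return a uniformly random one of $\theta_0,\dots,\theta_{T-1}$.

Its guarantee is as follows (proof in App. B.3).

**Theorem 1 (Upper bound).** *If $d\ge\log M$, then $N_{\rm mis}\le C(K+m)(dm+W)$.*

### 3.3 Limits of Any Mismatched Method

For the lower bound, we place order $K$ unknown vectors, called *keys*, at stations along a line. Each key affects the losses through a small bump. The objective is built so that finding a stationary point requires approximating every key. We then add to each example a random field made of locally quadratic pieces at all dyadic scales.

The next lemma (proof in App. B.4) shows that, at any three query points, the bump can be absorbed into one such piece.

**Lemma 2 (Three-point interpolation).** *Let $S:\mathbb R^{k+1}\to\mathbb R^k$ be smooth and vanish outside the ball of radius $r_0\ge1$ about the origin. Suppose $S$, $DS$ and $D^2S$ are bounded in operator norm by $C_0$. Let $\|z_1\|\le\|z_2\|\le\|z_3\|$ with $\|z_1\|\le r_0$, and put $R_a=\max\{1,\|z_a\|\}$. The last one or two points may be absent, in which case their $R_a$ is $\infty$. Then some $P(z)=\alpha+Az+\|z\|^2\beta$ agrees with $S$ at these points and satisfies*

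$$\|\alpha\|\le C',\qquad\|A\|_{\rm F}\le\frac{C'}{R_2},\qquad\|\beta\|\le\frac{C'}{R_2R_3},$$

*where $C'$ depends only on $r_0$ and $C_0$.*

The bounds do not deteriorate when the points approach each other, so they also cover algorithms that use steering. Counting recurrences near a station gives the lower bound (proof in Apps. B.5–B.7).

**Theorem 2 (Lower bound).** *If $K\ge Cm$ and $d\ge C\mathcal L^2$, then*

*(i) $N_{\rm mat}\ge cK\,dm$;*

*(ii) $N_{\rm mis}\ge cKW/\mathcal L^{3/2}$.*

**Remark.** The hard losses are bounded below. After adding a constant, they have the BOLT form with $w_i=1$ and $\pi_\theta(y_i\mid x_i)=e^{-\ell_i(\theta)}$.

### 3.4 The Cost-of-Mismatch Theorem

Combining (1), Theorems 1 and 2, and $N_{\rm mat}\le N_{\rm mis}$ gives our main result.

**Theorem 3 (Cost of mismatch).** *If $K\ge Cm$ and $d\ge C\mathcal L^2$, then $N_{\rm mat}=\Theta(Kdm)$ and*

$$c\Big(1+\frac{\mathcal C}{\mathcal L^{3/2}}\Big)\le\frac{N_{\rm mis}}{N_{\rm mat}}\le C(1+\mathcal C),\qquad \mathcal C=\min\left\{\sqrt{\frac Md},\ \frac{(M^2/d)^{1/3}}m,\ \frac{(M/d)^{3/4}}m\right\}.$$

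**Table 1.** The order of $N_{\rm mis}/K$. Rows marked "matched rate" are tight up to constants, and the others up to $\mathcal L^{3/2}$.

| Dataset size | Accuracy | $N_{\rm mis}/K$ | Regime |
|---|---|---|---|
| $M\le d$ | any $m$ | $dm$ | matched rate |
| $d\le M\le d^5$ | $m\le(M/d)^{1/4}$ | $m\sqrt{Md}$ | pairs |
| $d\le M\le d^5$ | $(M/d)^{1/4}\le m\le(M/d)^{3/4}$ | $M^{3/4}d^{1/4}$ | quadruples |
| $d\le M\le d^3$ | $m\ge(M/d)^{3/4}$ | $dm$ | matched rate |
| $M\ge d^5$ | $m\le(Md)^{1/6}$ | $m\sqrt{Md}$ | pairs |
| $M\ge d^5$ | $m\ge(Md)^{1/6}$ | $(Md)^{2/3}$ | triples |

**Remark.** When $M\ge d$, the quantity $\mathcal C$ is largest at low accuracy, where it equals $\sqrt{M/d}$. For $\epsilon\le\sigma/\sqrt M$ it equals $\min\{(M/d^2)^{1/6},(M/d^3)^{1/4}\}$, which is at most one exactly when $M\le d^3$. The mismatched BOLT training run of [1] has $M=52{,}072$ and $d\approx1.09\times10^6$, so its sizes fall in the first row.

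## 4 Conclusions and Limitations

On a fixed dataset, the $1/\mu^2$ amplification is a property of the estimator and can be removed. The unavoidable cost of mismatch is the wait for examples to recur. This costs only a constant factor when there are at least as many parameters as examples.

**Limitations and Future Work.** A gap of order $\mathcal L^{3/2}$ remains when $W$ dominates. The results concern query complexity with single-example queries, visible indices and exact arithmetic, and we make no empirical claim. We do not determine the complexity at logarithmic precision or under an additional bound on the variance of the loss values. The lower bound on $N_{\rm mis}$ does not cover indices announced in advance. The upper bound gives nothing for on-policy rollouts, whose distribution changes with $\theta$.

## Appendix A Related Work

**One-point and two-point feedback.** The gap between one and two evaluations per sample is classical in convex optimization [7, 8]. One-point methods [9, 10] treat the randomness of the sample as generic noise, and their rates have a worse power of $\epsilon$. Our triple estimator applies the spherical formula of [9] to a Taylor remainder. Jin and Gao [11] reduce finite-difference noise for language-model actions by coupling the samples, which requires control of the sampling. We know of no earlier characterization of the finite-sum problem with one value per random example.

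**Variance reduction on finite sums.** Algorithm 1 takes recursive gradient estimates from [4, 5], normalized steps from [4], and nested time scales from [6]. Those methods evaluate a sampled example at several chosen points. Arjevani et al. [12] also exploit the finiteness of the noise under random sampling. Their oracle hides the index, but returns gradients and allows several evaluations of each draw. The new parts of our upper bound are steering and the estimators built from recurrences.

**Lower bounds.** Flat gates, random hidden directions and the soft projection $\rho$ below come from [13]. Theorem 2(i) is a function-value counterpart of the first-order bound of Peng et al. [14], and it uses their idea of spreading a hidden direction weakly over the components. Hard instances for a single function in fixed dimension appear in [15]. We keep the dimension small by a doubling recursion in the spirit of [16]. The multiscale noise, Lemma 2 and the recurrence count are specific to the mismatched oracle.

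## Appendix B Proofs

### B.1 Proof of Lemma 1

Pad finite lists with arbitrary unit vectors, and fix $\delta\in(0,1/2]$. The first query is $\theta^{(1)}=\theta$. If the $n$th query produces the $l$th draw of example $i$, set $\theta^{(n+1)}=\theta^{(n)}+\delta^nu_{i,l}$. Every query lies within $2\delta$ of $\theta$.

If $i$ is next drawn at time $n'$, then $\theta^{(n')}-\theta^{(n)}=\delta^n(u_{i,l}+e)$ with $\|e\|\le2\delta$. By the mean value theorem,

$$\left|\frac{\ell_i(\theta^{(n')})-\ell_i(\theta^{(n)})}{\delta^n}-\langle\nabla\ell_i(\theta),u_{i,l}\rangle\right|\le\delta\big(2\|\nabla\ell_i(\theta)\|+4L\big).$$

The same quantity bounds $|\ell_i(\theta^{(n)})-\ell_i(\theta)|$. Assumption 1 gives the known bound $\|\nabla\ell_i(\theta)\|\le\sigma\sqrt M+\sqrt{2L\Delta}+L\|\theta\|$, so $\delta$ can be chosen to make both errors at most $\eta$. ∎

### B.2 Proof of Propositions 1 and 2

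A *walk at $\theta$* consists of a Poisson$(n)$ number of queries chosen as in Lemma 1. With $p=n/M$, the numbers of draws of the examples are independent Poisson$(p)$ variables.

Each estimator below is linear in the numbers supplied by Lemma 1, with total weight bounded in advance. We analyze it with exact numbers. Taking $\eta$ small enough then changes only the constant $C$.

**Step 1: A variance formula.** Let $r=\lfloor p/2\rfloor$ if $p\ge8$, and $r=1$ otherwise. Give each example $r$ independent uniform unit directions. An example is *served* by a walk if it is drawn at least $r+1$ times. Call the probability of this $\pi_1$. If $p\ge8$, Chebyshev's inequality gives $1-\pi_1\le4/p$. If $p<8$, then $\pi_1\ge cp^2$.

For fixed vectors $b_i$ and independent Bernoulli$(\pi)$ variables $\chi_i$, put

$$Y=\frac1M\sum_i\frac{\chi_i}{\pi}\,\frac dr\sum_{l\le r}\langle b_i,u_{i,l}\rangle u_{i,l}.$$

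The vector $d\langle b,u\rangle u$ has mean $b$ and second moment $d\|b\|^2$. Hence $\mathbb EY=\frac1M\sum_ib_i$ and

$$\mathbb E\|Y-\mathbb EY\|^2=\frac1M\left[\frac1\pi\Big(1+\frac{d-1}r\Big)-1\right]\cdot\frac1M\sum_i\|b_i\|^2.\tag{2}$$

The bracket is at most $Cd(p^{-1}+p^{-2})$ when $\pi=\pi_1$, and at most $Cd(p^{-1}+p^{-4})$ when $\pi=\pi_1^2$.

**Step 2: Pairs.** Make one walk at $\theta$. Let $\chi_i$ indicate that $i$ is served, and take $b_i=\nabla\ell_i(\theta)-h$. By (2), the estimator $h+Y$ proves Proposition 1.

**Step 3: Quadruples.** Make walks at $\theta$ and $\theta'$ with the same lists. Let $\chi_i$ indicate that $i$ is served by both, and take $b_i=\nabla\ell_i(\theta')-\nabla\ell_i(\theta)$. By (2), the mean squared error of $Y$ is at most

$$CL^2\varrho^2\Big(\frac dn+\frac{M^3d}{n^4}\Big).\tag{3}$$

This proves Proposition 2 if $n\ge M$. It also does so if $Q=M^{3/4}d^{1/4}$, since $n\ge Q$.

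**Step 4: Triples.** The remaining case is $n<M$ and $Q=(Md)^{2/3}$. Fix $x\in\{\theta,\theta'\}$.

Make Poisson$(n)$ queries at points $\theta+\varrho u$, each with a fresh uniform unit vector $u$. For each example drawn, let $a_i=\theta+\varrho u_i$ be the point of its first draw. Then make a walk at $x$, giving example $i$ the direction of $a_i-x$.

Let $\chi_i$ indicate that $i$ was drawn in the first phase and at least twice in the walk. By Poisson splitting, the $\chi_i$ are independent with mean $\pi\ge cp^3$, and given them the $u_i$ are independent and uniform. When $\chi_i=1$ we know

$$E_i=\ell_i(a_i)-\ell_i(x)-\langle\nabla\ell_i(x),a_i-x\rangle,\qquad|E_i|\le2L\varrho^2.$$

Put $Y(x)=\frac d{M\pi\varrho}\sum_i\chi_iE_iu_i$. Since $\mathbb Eu=0$ and $d\,\mathbb Euu^\top=I$,

$$\mathbb EY(x)=\frac d\varrho\,\mathbb E[F(\theta+\varrho u)u]-\nabla F(x),\qquad\mathbb E\|Y(x)-\mathbb EY(x)\|^2\le\frac{4d^2L^2\varrho^2}{M\pi}.$$

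The first term of the mean does not depend on $x$. So $Y(\theta)-Y(\theta')$ is unbiased for $\nabla F(\theta')-\nabla F(\theta)$, with mean squared error at most $CL^2\varrho^2M^2d^2/n^3=CL^2\varrho^2Q^3/n^3$. ∎

### B.3 Proof of Theorem 1

Write $g_t=\nabla F(\theta_t)$.

**Step 1: Anchors.** Suppose first that $\sigma/\epsilon>\sqrt M$. Apply Lemma 1 with the $d$ coordinate directions until every example has been drawn $d+1$ times. By a Chernoff bound and a union bound, this takes $O(M(d+\log M))=O(dm^2)$ expected queries. It gives $g_t$ to any desired accuracy.

Otherwise $\sigma=m\epsilon$, and we use Proposition 1 with $n=C_2(dx+\sqrt{Mdx})$. For $C_2\ge1$ this makes $d/n+Md/n^2\le2/(C_2x)$.

- For the first anchor, take $h=0$ and $x=m^2+K$. Here $\|g_0\|^2\le2K\epsilon^2$.
- For later anchors, take $h=\hat g_{t-R}$ and $x=m^2$. By induction, $(\mathbb E\|g_t-h\|^2)^{1/2}\le R\gamma+\gamma/2\le\sigma$.

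In both cases the root mean squared error is at most $\gamma/2$ when $C_2$ is large. Thus each anchor costs $O(dm^2+m\sqrt{Md})$, and the first costs an additional $O(K(d+\sqrt{Md}))$.

**Step 2: Tracking.** Each $\hat g_t$ is an anchor plus at most one increment from each level $j$. By Proposition 2 and Minkowski's inequality,

$$(\mathbb E\|\hat g_t-g_t\|^2)^{1/2}\le\frac\gamma2+C\gamma\sum_{j<J}2^j\Big(\frac d{n_j}+\frac{Q^3}{n_j^3}\Big)^{1/2}\le\frac\gamma2+\frac{C\gamma}{\sqrt{C_1}}\sum_{j<J}\big(2^{-(J-j)/4}+2^{-j/8}\big).$$

This is at most $\gamma$ when $C_1$ is large.

**Step 3: Descent.** Smoothness gives

$$F(\theta_{t+1})\le F(\theta_t)-\frac\gamma L\Big(\|g_t\|-2\|\hat g_t-g_t\|-\frac\gamma2\Big).$$

Summing over $t$ yields $\frac1T\sum_t\mathbb E\|g_t\|\le3.5\gamma=\epsilon/6$. By Markov's inequality, the output fails with probability at most $1/6$.

**Step 4: Query count.** Note that $\sqrt{Md}\le d+W$.

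If $m\sqrt{Md}\le Q$, then $m^4\le M/d$, and so $dm^2\le m\sqrt{Md}=W$. Every step is an anchor and costs $O(W)$, apart from the additional cost of the first.

Otherwise $W=Q$ and $m/2<R\le m$. Level $j$ is used at most $T/2^j$ times, so the increments cost at most $4T\sum_jn_j2^{-j}=O(T(dm+Q))$. There are at most $1+2T/m$ anchors.

In both cases the expected total is $O((K+m)(dm+W))$. Stopping at six times this bound adds at most $1/6$ to the failure probability. ∎

### B.4 Proof of Lemma 2

Constants in this proof may depend on $r_0$ and $C_0$. Put $a=z_2-z_1$ and $b=z_3-z_1$. Write $a^*=a/\|a\|^2$, with $a^*=0$ if $a$ is zero or absent, and define $b^*$ likewise.

**Case 1: $R_2>2r_0$.** Then $S$ vanishes at $z_2$ and $z_3$. Take

$$P(z)=S(z_1)\big[1-\langle a^*+b^*,z-z_1\rangle+\langle a^*,b^*\rangle\|z-z_1\|^2\big].$$

The bracket equals one at $z_1$ and zero at $z_2$ and $z_3$. The bounds follow from $\|a^*\|\le2/R_2$, $\|b^*\|\le2/R_3$ and $\|z_1\|\le r_0$.

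**Case 2: $R_2\le2r_0$.** If $R_3>6r_0$, then $z_1,z_2$ is the closest pair. Otherwise relabel the points so that it is, keeping the numbers $R_a$ unchanged. In either case $\|z_1\|,\|z_2\|\le6r_0$ and $\max\{1,\|b\|\}\ge cR_3$.

Let $\Pi$ be the orthogonal projection onto the span of $a$ and $b$. Define

$$P_1(z)=S(z_1)+DS(z_1)\Pi(z-z_1),\qquad e_2=S(z_2)-P_1(z_2),$$

$$P_2(z)=P_1(z)+e_2\langle a^*,z-z_1\rangle,\qquad e_3=S(z_3)-P_2(z_3),$$

$$P(z)=P_2(z)+e_3\,\frac{\langle z-z_1,z-z_2\rangle}{\langle b,b-a\rangle}.$$

The last term is omitted if $b$ is zero or absent. Then $P$ interpolates $S$.

Taylor's theorem gives $\|e_2\|\le C\|a\|^2$. Since $\|a\|\le C\min\{1,\|b\|\}$, it also gives $\|e_3\|\le C\min\{\|b\|,\|b\|^2\}$. As $\|a\|\le\|b-a\|$,

$$\langle b,b-a\rangle=\tfrac12\big(\|b\|^2+\|b-a\|^2-\|a\|^2\big)\ge\tfrac12\|b\|^2.$$

Hence $\|\beta\|\le C/R_3$. The vector $\alpha$ is bounded. The matrix $A$ has rank at most four and bounded operator norm, so $\|A\|_{\rm F}\le C\le C'/R_2$. ∎

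### B.5 The Hard Objective

From here on, $T=2^J\le K$ denotes the number of stations.

**Variables.** These are a *clock* $\tau\in\mathbb R$, a vector $y\in\mathbb R^k$, and *registers* $x_1,\dots,x_J,x'_0,\dots,x'_J\in\mathbb R^{k_0}$. Write $z=(\tau,y)$. Take $k_0=\lfloor d/(6J+6)\rfloor$ and $k=d-1-(2J+1)k_0\ge d/2$. The hypothesis $d\ge C\mathcal L^2$ makes $k_0$ at least any desired constant multiple of $\log(dMK)$.

**Building blocks.** Let

$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad\Phi(x)=\tfrac12(\|x\|-2)_+^2,\qquad\lambda_j=2^{3j/4}.$$

Fix smooth functions $\phi,\psi,\zeta:\mathbb R\to[0,1]$ with the following properties.

- $\phi$ is nondecreasing, equals $0$ on $(-\infty,\frac13]$, and equals $1$ on $[\frac12,\infty)$.
- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and has $\psi'\ge1$ on $[\frac13,\frac12]$.
- $\zeta$ equals $1$ on $[-\frac14,\frac14]$ and $0$ outside $(-\frac12,\frac12)$.

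For large absolute constants $\Lambda$ and $r_0$, and $t\in[T]$, put

$$\Omega_t(\tau)=\Lambda\big(\sqrt{1+(\tau-t)^2}-t\big),\qquad S_t(z)=\zeta(\tau-t)\,\zeta(\|y\|/r_0)\,\rho(y).$$

The function $\Omega_t(\tau)$ is nonincreasing in $t$. At most one $S_t$ is nonzero at any point. Each $S_t$ satisfies the hypotheses of Lemma 2 about the *station* $(t,0)$.

**Keys and passwords.** Station $t$ has a *key* $v_t\in\mathbb R^k$, and we write $p_t=\langle v_t,\rho(y)\rangle$. Each dyadic interval $I\subseteq[T]$ of length $2^j$ has unit vectors $u'_I$ and, if $j\ge1$, $u_I$ in $\mathbb R^{k_0}$. We call these *passwords* and write

$$q_I=\langle u_I,\rho(x_j/\lambda_j)\rangle,\qquad q'_I=\langle u'_I,\rho(x'_j/\lambda_j)\rangle.$$

**Recursion.** Let $D_0=2$ and $D_j=2D_{j-1}+5\lambda_j$, so that $D_j\le C2^j$. For a leaf, set

$$G_{\{t\}}=\Omega_t(\tau)-\phi(p_t)(1+q'_{\{t\}}).$$

For $I$ of length $2^j$ with left half $I_0$ and right half $I_1$, set

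$$\begin{aligned}
G_I^0&=G_{I_0}-\lambda_j\phi(q'_{I_0})(1+q_I),\\
G_I^1&=G_{I_1}-\lambda_j\phi(q'_{I_1})(1+q'_I)-D_{j-1}-2\lambda_j,\\
G_I&=(1-\phi(q_I))\,G_I^0+\phi(q_I)\,G_I^1-\lambda_j\psi(q_I).
\end{aligned}$$

Thus $q_I$ switches from the left half to the right half, and $q'_I$ reports that both halves are finished. Finally, let

$$G=G_{[T]}+\Phi(y)+\sum_{j=1}^J\lambda_j\Phi(x_j/\lambda_j)+\sum_{j=0}^J\lambda_j\Phi(x'_j/\lambda_j),\qquad f=G-\sum_t\langle v_t,S_t(z)\rangle.$$

**Lemma 3 (Stationary points).** *Let $c_0=10^{-3}$, and suppose all keys have norm in $[\frac34,2]$. Then $G$ and $f$ are $C$-smooth, $f(0)-\inf f\le CT$, and $\|\nabla f\|\le2c_0$ implies $q'_{[T]}>\frac12$.*

*Proof.* **Step 1: Range.** By induction on $j$,

$$\Omega_{\max I}-D_j\le G_I\le\Omega_{\min I}.$$

Indeed, these bounds for the two halves give

$$G_I^1\le\Omega_{\min I_1}-D_{j-1}-2\lambda_j\le\Omega_{\max I_0}-D_{j-1}-2\lambda_j\le G_I^0.$$

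So $G_I^1-\lambda_j\le G_I\le G_I^0$, which closes the induction. It follows that $0\le G_I^0-G_I^1\le C2^j$ and $f(0)-\inf f\le CT$.

**Step 2: Smoothness.** Let $a_j$ and $h_j$ be the suprema of the gradient and Hessian norms of $G_I$ over intervals of length $2^j$. The gates at level $j$ have gradient $O(1/\lambda_j)$ and Hessian $O(1/\lambda_j^2)$. Since $G_I^0$ and $G_I^1$ enter through a convex combination, the product rule gives

$$a_j\le a_{j-1}+C+\frac{C2^j}{\lambda_j},\qquad h_j\le h_{j-1}+\frac{C(1+a_{j-1})}{\lambda_j}+\frac{C2^j}{\lambda_j^2}.$$

Hence $a_j\le C2^{j/4}$ and $h_j\le h_{j-1}+C2^{-j/2}$, so $h_J\le C$. The penalties are $1$-smooth and act on separate blocks. The sum of bumps is $C$-smooth.

**Step 3: One block.** We claim that if $\|w\|\ge\frac34$, $\nu\ge1$ and $\langle w,\rho(x)\rangle\le\frac12$, then

$$\|\nu D\rho(x)w-\nabla\Phi(x)\|>2c_0.\tag{4}$$

We have $D\rho=(I-\rho\rho^\top)/\sqrt{1+\|x\|^2}$. For $\|x\|\le2$, the penalty gradient vanishes and $D\rho\succeq5^{-3/2}I$, which gives (4).

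For $\|x\|>2$, let $\hat w,\hat x$ be the normalized vectors and put $a=\langle\hat w,\hat x\rangle$. Then $a\le\sqrt5/3<\frac34$. The inner product of the vector in (4) with $\hat w-\hat x$ is

$$(1-a)\left[\nu\|w\|\frac{1+a\|\rho(x)\|^2}{\sqrt{1+\|x\|^2}}+\|x\|-2\right]\ge\frac14\left[\frac34(1+\|x\|^2)^{-3/2}+\|x\|-2\right]\ge\frac3{16}10^{-3/2}.$$

This exceeds $4c_0$, and $\|\hat w-\hat x\|\le2$, so (4) holds.

**Step 4: Descending the tree.** Suppose $\|\nabla f\|\le2c_0$. At the root $I$, Step 1 gives $-\partial f/\partial q_I\ge\lambda_J\psi'(q_I)$. By (4), $q_I\notin[\frac13,\frac12]$. So $\phi(q_I)$ is locally constant, equal to $0$ or $1$, and locally $f$ involves only one half of $I$.

Repeating this argument selects a path $I^J\supset\dots\supset I^0=\{t\}$. Locally, each register enters $f$ only through its penalty and the one inner product belonging to this path. Moreover, $f$ is nonincreasing in that inner product.

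**Step 5: Ascending the tree.** The clock derivative of $f$ is $\Omega_t'(\tau)+O(1)$, and the $y$-gradient is $\nabla\Phi(y)+O(1)$. The implied constants do not depend on $\Lambda$ or on $r_0\ge1$. For large $\Lambda$ and $r_0$ we get $|\tau-t|<\frac14$ and $\|y\|<r_0/4$.

The bump term is then locally $-p_t$, so $-\partial f/\partial p_t\ge1$, and (4) gives $p_t>\frac12$. Hence $-\partial f/\partial q'_{I^0}\ge1$, and (4) gives $q'_{I^0}>\frac12$.

Now suppose $q'_{I^{j-1}}>\frac12$. If $I^{j-1}$ were the left half of $I^j$, we would have $q_{I^j}<\frac13$ and $-\partial f/\partial q_{I^j}\ge\lambda_j$, contradicting (4). So it is the right half. Then $-\partial f/\partial q'_{I^j}\ge\lambda_j$, and (4) gives $q'_{I^j}>\frac12$. Induction completes the proof. ∎

### B.6 From Optimization to Estimating a Key

Both parts of Theorem 2 use losses $f_i=G+X_i(z)$. The functions $X_i$ and the keys depend linearly on a finite centered Gaussian family, and the keys are independent $\mathcal N(0,I_k/k)$ vectors. The passwords are independent uniform unit vectors, independent of this family.

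**Truncation.** Order the keys and passwords recursively. A leaf lists $v_t,u'_{\{t\}}$. An interval $I$ lists the entries of $I_0$, then $u_I$, then the entries of $I_1$, then $u'_I$. Fix $t$, and call a password *late* if it follows $v_t$.

Define $G^{(t)}$ from $G$ by replacing with zero the term $\phi(p_t)$, and the terms $\phi(q)$ and $\psi(q)$ for the inner product $q$ of every late password. Then $G=G^{(t)}$ on

$$U_t=\{p_t<\tfrac14,\ \text{and}\ q<\tfrac14\text{ for every late password}\}.$$

The function $G^{(t)}$ depends neither on $v_t$ nor on any late password. To see this, note that apart from its own gates, a password occurs only in a factor $1+q$ that multiplies the gate $\phi$ of the preceding entry. For a late password that gate has been set to zero, unless the preceding entry is a key $v_{t'}$ with $t'>t$. In that case the whole leaf $t'$ has weight zero, because $u_I$ is late for the smallest dyadic interval $I$ containing $t$ and $t'$.

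**Stopped runs.** Fix $0<b\le dM$. Queries *crowd* station $t$ if, for some $R\ge1$, more than $bR$ of them satisfy $|\tau-t|\le R$. The *$t$-run* executes the algorithm on the losses $G^{(t)}+X_i$, and stops just before any query that would crowd $t$.

Condition on the algorithm's coins, the oracle's index sequence, the passwords that are not late, and a Gaussian subfamily that is independent of $v_t$ and determines the other keys. Each answer in the $t$-run is then a known number plus an adaptively chosen linear functional of a Gaussian vector. So every posterior is Gaussian, and its covariance is the one obtained by treating the chosen functionals as fixed. Let $\Sigma_t$ be the final posterior covariance of $v_t$, and let

$$\mathcal E_t=1-\operatorname{tr}\Sigma_t$$

be the variance explained by the $t$-run.

**Lemma 4 (Reduction).** *If an algorithm makes at most $N\le bT/70$ queries and $\mathbb E\mathcal E_t\le10^{-3}$ for every $t$, then its output has $q'_{[T]}>\frac12$ with probability at most $0.3$.*

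*Proof.* Choose a witnessing interval $[t-R,t+R]$ for each crowded station. By the Vitali covering lemma, some disjoint subfamily has threefold dilations that cover all crowded stations. Their number is therefore at most $\sum(6R+1)\le7N/b$. Hence some fixed $t$ is crowded in the true run with probability at most $0.1$.

An output with $q'_{[T]}>\frac12$ lies outside $U_t$. If $t$ is not crowded, the true run and the $t$-run propose the same points up to and including the first point outside $U_t$. It remains to bound the probability that the $t$-run proposes such a point.

The $t$-run is independent of the late passwords, of which there are at most $3T$. By the spherical cap bound, some late $q$ reaches $\frac14$ with probability at most $3T(N+1)e^{-k_0/32}$.

The posterior means $\hat v_n$ of $v_t$ form a martingale whose final second moment is $\mathbb E\mathcal E_t$. By Doob's inequality, $\Pr(\max_n\|\hat v_n\|\ge\frac18)\le0.064$. Given the first $n$ answers, the next point is determined, and $\langle v_t-\hat v_n,\rho(y)\rangle$ is a centered Gaussian of variance at most $1/k$. So $p_t$ ever reaches $\frac14$ with probability at most $0.064+(N+1)e^{-k/128}$.

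Since $N\le dMK$, the two exponential terms sum to at most $0.1$. ∎

**Rescaling.** Put $\bar h=\frac1M\sum_if_i-f$. Call an instance *$\Gamma$-admissible*, for $\Gamma\ge1$, if:

- all keys have norm in $[\frac34,2]$;
- each $f_i$ is $\Gamma$-smooth, and the gradient variance is at most $(c_0m)^2$;
- $|\bar h|\le C$ and $\|\nabla\bar h\|\le c_0$ everywhere.

Set $\ell_i(\theta)=(\epsilon a/c_0)f_i(\theta/a)$ with $a=\epsilon\Gamma/(c_0L)$. For an admissible instance, these losses are $L$-smooth, have gradient variance at most $\sigma^2$, and have initial gap at most $C\epsilon^2\Gamma T/L$. If $K\ge C\Gamma$, we can choose a power of two $T\asymp K/\Gamma$ for which the gap is at most $\Delta$.

An $\epsilon$-stationary point of $F$ gives $\|\nabla f\|\le2c_0$, and hence $q'_{[T]}>\frac12$ by Lemma 3. If the instance is admissible with probability at least $0.9$, a correct algorithm produces such a point with probability at least $0.6$. By Lemma 4,

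$$\text{if }\mathbb E\mathcal E_t\le10^{-3}\text{ for all }t,\text{ then a correct algorithm needs at least }c\,bK/\Gamma\text{ queries.}\tag{5}$$

### B.7 Proof of Theorem 2

We use twice the fact that conditioning a Gaussian vector on one linear functional lowers the trace of its covariance by at most the largest eigenvalue.

**Part (i).** Let $n=\max\{1,\lfloor c_1m^2\rfloor\}$ for a small constant $c_1$. Split $[M]$ into $n$ nonempty groups of relative sizes $\pi_j\le2/n$. Put $\omega^2=1/\sum_j\pi_j^2\le n$, and draw independent vectors $V_{j,t}\sim\mathcal N(0,\omega^2I_k/k)$. Define

$$v_t=\sum_j\pi_jV_{j,t},\qquad X_i=-\sum_t\langle V_{j,t},S_t\rangle\quad\text{for }i\text{ in group }j.$$

Then $\bar h=0$. With probability at least $0.9$, all keys have norm in $[\frac34,2]$ and all $\|V_{j,t}\|\le2\sqrt n$. On this event the gradient variance is zero if $n=1$, and at most $Cn\le(c_0m)^2$ otherwise. So the instance is admissible with $\Gamma=C\sqrt n\asymp m$.

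Condition on all $V_{j,t'}$ with $t'\ne t$. At most $b$ queries of the $t$-run have $S_t\ne0$, and each reveals one linear functional of one $V_{j,t}$. The posteriors of different groups remain independent. So each such query lowers the trace of the covariance of $v_t$ by at most $\pi_j^2\omega^2/k\le4/(nk)$.

Take $b=nk/4000$. Then (5) gives $N_{\rm mat}\ge cKdm$.

**Part (ii).** Let $s=\min\{m,M^{1/4}\}$. Since $M^{1/4}\sqrt{Md}\ge Q$, we have $W=\min\{s\sqrt{Md},Q\}$. Put

$$\kappa=c_2\mathcal L^{-3/2},\qquad b=c_3\mathcal L^{-3/2}W,\qquad p=b/M,$$

where $c_2$ is a small constant and $c_3$ is much smaller.

**Step 1: The noise.** A *cell* consists of a scale $R=8r_02^j$ with $1\le2^j\le\sqrt M/s$, and a center $e\in\frac R8\mathbb Z\cap[0,T]$. Its local coordinate is $w=(w_\tau,w_y)=(z-(e,0))/R$. Let $h_i$ be the sum over all cells of

$$\kappa R\min\{R,s\}\ \zeta(\|w\|)\Big(Z^{(1)}+Z^{(2)}w_\tau+Z^{(3)}\|w\|^2+k^{-1/2}\langle Z^{(4)},w_y\rangle\Big).\tag{6}$$

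The scalars $Z^{(1)},Z^{(2)},Z^{(3)}$ and the vector $Z^{(4)}\in\mathbb R^k$ are standard Gaussian. They are independent across cells and examples, and independent of the keys. Let $Z_i$ collect the coefficients of example $i$, and set

$$X_i=h_i-\sum_t\langle v_t,S_t\rangle.$$

With probability at least $0.9$, the keys have norm in $[\frac34,2]$, all scalar coefficients are $O(\sqrt{\mathcal L})$, and all vector coefficients have norm at most $2\sqrt k$. We include here the coefficients of the standard Gaussian vector $M^{-1/2}\sum_iZ_i$.

Each point lies in $O(1)$ cells of each of the $O(\mathcal L)$ scales. On this event, therefore,

$$\|\nabla^2h_i\|\le Cc_2,\qquad\|\nabla h_i\|\le Cc_2s,\qquad|h_i|\le C\sqrt M.$$

The mean $\bar h$ satisfies the same bounds divided by $\sqrt M$. For small $c_2$, the instance is admissible with $\Gamma=C$.

**Step 2: Absorbing the key into the noise.** Fix $t$, condition on the other keys, and fix the points and indices of the $t$-run. Up to a known number, a query that draws example $i$ returns $h_i(z)-\langle v_t,S_t(z)\rangle$.

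For each example, order its queries by the distance of $z$ from $(t,0)$. Let $R_1\le R_2\le\cdots$ be these distances, raised to $1$ if smaller, with $R_a=\infty$ for missing queries. Examples with $R_1>r_0$ carry no information about $v_t$. Call any other example *heavy* if $R_4\le8r_0$, and *light* otherwise.

For a light example, let $P$ be the polynomial of Lemma 2 for its three nearest queries, centered at the station. Let $R$ be the largest cell scale with $R\le\min\{R_4,\,8r_0\max\{s,R_2\}\}$. Choose a cell of this scale with $|e-t|\le R/8$.

The cutoff $\zeta(\|w\|)$ of this cell equals one wherever $S_t\ne0$. It vanishes at the fourth and all farther queries, as does $S_t$. Hence $\zeta(\|w\|)P=S_t$ at *every* query of this example.

Expand $\langle v_t,P\rangle$ in the coordinate $w$ and compare with (6). This gives a matrix $H_i$, depending only on the query points, such that all answers for example $i$ are determined by $Z_i-H_iv_t$. By Lemma 2,

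$$\kappa^2\|H_i\|_{\rm F}^2\le\frac C{\min\{R,s\}^2}\left(\frac1{R^2}+\frac k{R_2^2}+\frac{R^2}{R_2^2R_3^2}\right).$$

Recall that $s\le\sqrt M/s$. If $R_2\le s$, then $R\asymp\min\{R_4,s\}\ge R_2$. If $R_2>s$, then $R\asymp\min\{R_2,\sqrt M/s\}\ge s$. In both cases,

$$\kappa^2\|H_i\|_{\rm F}^2\le C\left(\frac1M+\frac k{s^2R_2^2}+\frac1{R_2^2R_3^2}+\frac{k\,\mathbf 1\{R_4\le s\}}{R_2^2R_4^2}\right).\tag{7}$$

**Step 3: Explained variance.** Let $n_{\rm h}$ be the number of queries of heavy examples within distance $r_0$ of the station. Reveal $Z_i-H_iv_t$ for every light example, $Z_i$ for every other example, and $\langle v_t,S_t(z)\rangle$ at these $n_{\rm h}$ queries. These functionals determine all the answers, so conditioning on them gives a covariance no larger than $\Sigma_t$.

The light examples leave the covariance

$$\Big(kI+\sum_iH_i^\top H_i\Big)^{-1}\succeq\frac Ik-\frac1{k^2}\sum_iH_i^\top H_i.$$

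Each further scalar lowers the trace by at most $1/k$. Therefore

$$\mathcal E_t\le\frac1{k^2}\sum_{i\text{ light}}\|H_i\|_{\rm F}^2+\frac{n_{\rm h}}k.\tag{8}$$

**Step 4: Counting recurrences.** Fix $l\le4$ and radii $\varrho_1,\dots,\varrho_l\ge1$. Consider ordered tuples of $l$ distinct queries that draw the same example, with the $a$th query within distance $\varrho_a$ of the station. We claim that their expected number is at most

$$l!\,M\prod_{a\le l}(p\varrho_a).\tag{9}$$

Fix the example and the time order of the tuple. The $t$-run makes at most $b\varrho$ queries within distance $\varrho$. Each query, and the decision to stop, is fixed before its index is drawn. So, given any past, the expected number of future queries within distance $\varrho$ that draw this example is at most $b\varrho/M=p\varrho$. Applying this to the last query of the tuple, then to the one before it, and so on, proves (9).

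Now use $R_a^{-2}\le4\sum_{\varrho=1,2,4,\dots}\varrho^{-2}\mathbf 1\{R_a\le\varrho\}$. With sums over the examples that have $R_1\le r_0$, (9) gives

$$\mathbb E\sum1\le Cb,\qquad\mathbb E\sum\frac1{R_2^2}\le CMp^2,\qquad\mathbb E\sum\frac1{R_2^2R_3^2}\le CMp^3,$$

$$\mathbb E\sum\frac{\mathbf 1\{R_4\le s\}}{R_2^2R_4^2}\le CMp^4\mathcal L,\qquad\mathbb En_{\rm h}\le CMp^4.$$

In the fourth bound, the third and fourth queries are given a common dyadic radius $\varrho\le2s$, and each such radius contributes $O(Mp^4)$.

**Step 5: Conclusion.** Substituting these estimates into (7) and (8), and using $k\ge d/2$, we obtain

$$\mathbb E\mathcal E_t\le\frac{C\mathcal L^3}{c_2^2}\left(\frac b{Md^2}+\frac{b^2}{s^2Md}+\frac{b^3}{M^2d^2}+\frac{b^4\mathcal L}{M^3d}\right).$$

By the definition of $b$ and the hypothesis $d\ge\mathcal L^2$, each term in parentheses is at most $c_3\mathcal L^{-3}$. So $\mathbb E\mathcal E_t\le10^{-3}$ when $c_3$ is small. Then (5) gives $N_{\rm mis}\ge cKW/\mathcal L^{3/2}$. ∎
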